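\documentclass[11pt,a4paper]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cen}{\mathrm c}
\newcommand{\fea}{\mathrm f}

\begin{document}

\title{An Interior Point Method with a residual-free stopping criterion\\ and an optimal number of Krylov iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Zanetti and Gondzio proposed to stop the Krylov solver inside an interior point method (IPM) by looking at the next IPM iterate instead of the linear residual. Assuming that the solver can pass their test, they argued for a bound of at best $\mathcal O(n^6\log(1/\varepsilon))$ outer iterations. This paper gives a test of the same kind for a regularized infeasible IPM and proves that diagonally preconditioned MINRES always passes it. Every solvable convex quadratic program is solved to accuracy $\varepsilon$ in $K=\mathcal O(\sqrt n\log(1/\varepsilon))$ outer iterations. The number of inner iterations, summed over the whole run, is
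\[\mathcal O\Big(K+L\kappa\log\Big(1+\frac{R}{\kappa\varepsilon}\Big)\Big)\le\mathcal O\Big(K+\frac{LR}{\varepsilon}\Big),\]
where $L$ is the norm of the data matrix, $R$ bounds the distance to a solution and $\kappa$ is an error bound constant. The second term has no factor depending on $n$ and matches a lower bound for all deterministic matrix-free algorithms. One method thus attains both the iteration bound of exact short-step IPMs and the optimal first-order rate. It does not need to know $L$, $R$ or $\kappa$.
\end{abstract}

\noindent\textbf{Keywords}: Quadratic Programming, Inexact Interior Point Methods, MINRES, Stopping criterion, Worst-case complexity.

\section{Introduction}

An Interior Point Method (IPM) that computes its directions with a Krylov solver has two costs: the number of outer iterations and the total number of inner ones. The rule that stops the solver links them. Accurate directions keep the first cost low, but require many products with an increasingly ill-conditioned matrix. Rough directions are cheap, but may allow only very short steps.

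Zanetti and Gondzio \cite{zg} suggested judging a direction by its effect on the IPM. Their theoretical criterion accepts it when the ratios $|\Delta x_j/x_j|$ and $|\Delta s_j/s_j|$ are at most $M$ and the infeasibilities decrease enough. They prove that a step of order $M^{-2}$ is then possible, so that $M=\mathcal O(n^q)$ leads to $\mathcal O(n^{2q}\log(1/\varepsilon))$ outer iterations, and they argue heuristically for some $q\ge3$. That the solver delivers such directions is an assumption. A proof of polynomial complexity and the determination of $M$ are left open.

More is known for tests on the residual. Inexact infeasible methods with $\mathcal O(n^2\log(1/\varepsilon))$ outer iterations are given in \cite{lmo} for quadratic programs (QPs) and in \cite{chowdhury} for linear programs (LPs); their inner iterations are controlled by basis and sketching preconditioners, respectively. For LPs, the arc-search method of \cite{iida} lowers the exponent to $3/2$, using the inverse of a basis. The factor $\sqrt n$ is reached in \cite{gondzio,terlaky} by feasible methods, whose directions must satisfy the linear constraints exactly. Regularization \cite{altman,friedlander} makes the linear systems easier. The convergence and complexity of regularized methods are studied in \cite{neuenhofen,ippmm} and, with inexact directions, in \cite{chu,cgz,cornelis}; proximal steps are combined with a barrier in \cite{mss}, and Newton steps are replaced by ADMM in \cite{abip}.

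For the inner iterations, the benchmark comes from first-order methods. Anchored schemes reduce the residual of a monotone problem to $\varepsilon$ with about $LR/\varepsilon$ products \cite{diakonikolas,yoon}, and restarted schemes need about $L\kappa\log(1/\varepsilon)$ under an error bound with constant $\kappa$ \cite{applegate,luyang}. These bounds are not polynomial in $n$ and $\log(1/\varepsilon)$. For a regularized short-step IPM, the usual condition number estimate already charges about $LR/\varepsilon$ products to \emph{one} of the last linear systems, and hence loses a factor $\sqrt n$ overall.

This paper shows that neither cost has to be sacrificed. For a regularized IPM, a criterion in the style of \cite{zg} can always be met with $M=0.1$ and a full step. Theorem~\ref{thm_main} gives $K=\mathcal O(\sqrt n\log(1/\varepsilon))$ outer iterations and, for all $k\ge0$ at once, a total of
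\[\mathcal O\Big((k+1)K+\sigma_{k+1}\,\kappa\log\Big(1+\frac{R}{\kappa\varepsilon}\Big)\Big)\]
inner iterations, where $L=\sigma_1\ge\sigma_2\ge\dots$ are the singular values of the data matrix. The only assumption on the problem is that it has a solution. No earlier IPM appears to combine this outer bound with a total of optimal order, under any stopping rule.

The method uses two levels of regularization. The path that it follows has a proximal term of weight $\rho$, while the Newton matrix is shifted by the much larger amount $\lambda=50\sqrt n\,\rho$. This divides the cost of each linear system by about $\sqrt n$. The resulting direction may remove only a fraction of order $1/\sqrt n$ of the infeasibility, but a short-step method needs no more than that. The second level acts like Halpern's iteration \cite{halpern}, and the proximal centre is moved by the extragradient rule of Solodov and Svaiter \cite{solodov}.

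Section~\ref{sec_ipm} sets up the regularized IPM. Section~\ref{sec_est} explains how an inexact direction is measured and what MINRES achieves in this measure. Section~\ref{sec_stop} contains the criterion and the complexity analysis, and Section~\ref{sec_lower} the lower bound.

\paragraph{Notation}
The vector of ones is $e$, and $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $\Theta=XS^{-1}$. The norm $\|\cdot\|$ is Euclidean and $\|v\|_D=(v^TDv)^{1/2}$. The vector $z=(x,y)$ stacks $x$ and $y$, and $E$ is the matrix with $Es=(s,0)\in\mathbb R^{n+m}$. For $p\in\mathbb R^{n+m}$, the first block is $p_x=E^Tp$. Arithmetic is exact.

\section{Regularized Interior Point Method}
\label{sec_ipm}

Let $A\in\mathbb R^{m\times n}$, let $Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, and consider
\begin{equation}\label{qp}
\min_x\ c^Tx+\tfrac12x^TQx\qquad\text{s.t.}\quad Ax=b,\quad x\ge0.
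\end{equation}
The infeasibilities $r_P=b-Ax$ and $r_D=c+Qx-A^Ty-s$ are collected in
\[F(z,s)=\begin{bmatrix}r_D\\-r_P\end{bmatrix}=Bz+\begin{bmatrix}c\\-b\end{bmatrix}-Es,\qquad B=\begin{bmatrix}Q&-A^T\\A&0\end{bmatrix}.\]
The singular values of $B$ are $\sigma_1\ge\sigma_2\ge\dots$, with $\sigma_k=0$ for $k>n+m$. A pair $(z,s)$ is called \emph{complementary} if $(x,s)\ge0$ and $x^Ts=0$. The solution set $Z^*$ consists of the $z$ that belong to a complementary pair with $F(z,s)=0$. It is assumed to be non-empty; $A$ may be rank deficient and the feasible set may have no interior point.

Since $z^TBz=x^TQx\ge0$, any two pairs with $x,s,x',s'\ge0$ satisfy
\begin{equation}\label{monotone}
(z-z')^T\big(F(z,s)-F(z',s')\big)\ge-(x-x')^T(s-s')\ge-x^Ts-(x')^Ts'.
\end{equation}

The method is steered by a triple $(g,\rho,a)$, made of an infeasibility level $g>0$, a proximal weight $\rho>0$ and a centre $a\in\mathbb R^{n+m}$. The triple determines
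\begin{equation}\label{parameters}
\mu=\frac{g^2}{n\rho},\qquad\delta=\frac g\rho,\qquad\lambda=\frac\rho\nu,\qquad\text{where}\quad\nu=\frac1{50\sqrt n}.
\end{equation}
The shifted infeasibility and the centrality error of a point are
\[r=F(z,s)+\rho(z-a),\qquad h=\mu e-XSe,\]
and the iterates are kept in the neighbourhood
\[\mathcal N(g,\rho,a)=\big\{(z,s):\ (x,s)>0,\ \ \|h\|\le0.01\mu,\ \ \|r\|\le g\big\}.\]
Its points satisfy
\begin{equation}\label{gap}
x^Ts\le1.01\,n\mu=1.01\,\rho\delta^2.
\end{equation}

For a weight $\omega\in[0,1]$, the regularized Newton equations are
\begin{equation}\label{newton}
(B+\lambda I)\Delta z-E\Delta s=-\bar r,\qquad S\Delta x+X\Delta s=\bar h,
\end{equation}
with data $(\bar r,\bar h)=(\omega r,h)$. Elimination of $\Delta s$ leaves
\begin{equation}\label{reduced}
(B+D)\Delta z=\phi,\qquad D=\lambda I+E\Theta^{-1}E^T,\qquad\phi=EX^{-1}\bar h-\bar r.
\end{equation}
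The matrix $D$ is diagonal, with entries at least $\lambda$, and $B+D$ is nonsingular because its symmetric part is positive definite. Multiplication by $J=\operatorname{diag}(-I,I)$ turns \eqref{reduced} into the symmetric augmented system
\begin{equation}\label{augmented}
\begin{bmatrix}-Q-\Theta^{-1}-\lambda I&A^T\\A&\lambda I\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta y\end{bmatrix}=J\phi.
\end{equation}

\section{Estimating the effect of an inexact direction}
\label{sec_est}

In this section the triple and the point, with $(x,s)>0$, are fixed, and the data $(\bar r,\bar h)$ are arbitrary. Any approximate solution $\Delta z$ of \eqref{reduced} is completed by setting
\begin{equation}\label{complete}
\xi=B\Delta z,\qquad\Delta s=X^{-1}\bar h-\Theta^{-1}E^TD^{-1}(\phi-\xi),\qquad w=\xi-E\Delta s.
\end{equation}
The vector $w$ is the change of $F$ under a full step. For the analysis, let
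\begin{equation}\label{def_p}
p=\Delta z-D^{-1}(\phi-\xi)=D^{-1}\big((B+D)\Delta z-\phi\big).
\end{equation}
Then $\Delta s=X^{-1}\bar h-\Theta^{-1}(\Delta x-p_x)$ and $\xi=\phi-D(\Delta z-p)$, which give
\begin{equation}\label{inexact}
w+\lambda\Delta z=-\bar r+\lambda p,\qquad S\Delta x+X\Delta s=\bar h+Sp_x.
\end{equation}
Thus \eqref{complete} shares the error between the two equations in \eqref{newton}. Define the \emph{size} $G$ and the \emph{error} $\eta$ of the direction by
\[G=\frac1{\sqrt\mu}\Big(\frac{\|w\|^2}{\lambda}+\|\Theta^{1/2}\Delta s\|^2\Big)^{1/2},\qquad\eta=\frac{\|p\|_D}{\sqrt\mu}.\]
Both are seminorms of $(\Delta z,\bar r,\bar h)$, since $\Delta s$, $w$ and $p$ depend linearly on these vectors. The algorithm uses $G$ but never evaluates $\eta$.

The first Lemma shows that a direction of large size and small error points towards lower infeasibility.

\begin{lemma}\label{lem_energy}
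Every direction completed by \eqref{complete} satisfies $\|D^{-1}\xi\|_D\le\sqrt\mu\,G$ and
\begin{equation}\label{energy}
\frac{\bar r^Tw}{\lambda\mu}+G^2\le\Big(\frac{\|(XS)^{-1/2}\bar h\|}{\sqrt\mu}+\eta\Big)G.
\end{equation}
\end{lemma}
\begin{proof}
For any $d$ one has $\|d\|_D^2=\lambda\|d\|^2+\|\Theta^{-1/2}d_x\|^2$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{cs}
d^T\xi=d^Tw+d_x^T\Delta s\le\sqrt\mu\,G\,\|d\|_D.
\end{equation}
The choice $d=D^{-1}\xi$ proves the first claim. Next,
\[0\le\Delta z^TB\Delta z=w^T\Delta z+\Delta s^T\Delta x.\]
By \eqref{inexact}, one may substitute $\Delta z=p-(\bar r+w)/\lambda$ in the first term and $\Delta x=S^{-1}\bar h+p_x-\Theta\Delta s$ in the second. This gives
\[\frac{\bar r^Tw}{\lambda}+\mu G^2\le(\Theta^{1/2}\Delta s)^T(XS)^{-1/2}\bar h+p^T\xi.\]
Now use $\|\Theta^{1/2}\Delta s\|\le\sqrt\mu\,G$ and \eqref{cs} with $d=p$, and divide by $\mu$.
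\end{proof}

From now on, MINRES \cite{minres} is applied to \eqref{augmented} with preconditioner $D$ and initial guess $D^{-1}\phi$. If it finds the exact solution, all later iterates are taken equal to it. As in the IPMINRES algorithm of \cite{zg}, the vector $\xi$ can be updated from the products that MINRES already performs, so \eqref{complete} and $G$ cost only vector operations.

The next Lemma compares the error with the size of the direction rather than with the right-hand side; this avoids a logarithmic factor in the final bound. The polynomial in the proof combines two classical constructions, for which see \cite{nemirovsky} and \cite{axelsson}.

\begin{lemma}\label{lem_minres}
Let $k\ge0$ be an integer and $\beta=1+\sigma_{k+1}/\lambda$. Every MINRES iterate of index $j\ge2k+\lceil22\beta\rceil$ satisfies $\eta\le G/20$.
\end{lemma}
\begin{proof}
Let $\Delta z^*$ solve \eqref{reduced}. The preconditioned matrix is the symmetric matrix $H=J+D^{-1/2}JBD^{-1/2}$. Up to sign, the preconditioned residual is $JD^{1/2}p=HD^{1/2}(\Delta z-\Delta z^*)$. By the minimum residual property, every polynomial $P$ of degree at most $j$ with $P(0)=1$ satisfies
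\[\|p\|_D\le\|HP(H)\|\,\|D^{-1}\phi-\Delta z^*\|_D.\]
Since $\|J\|=1$ and $\|D^{-1/2}\|^2\le1/\lambda$, the $(k+1)$-th singular value of $H$ is at most $\beta$. Hence at most $k$ eigenvalues $t_i$ of $H$ lie outside $[-\beta,\beta]$. Let $\ell$ be the smallest odd integer not below $22\beta$, let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and take
\[P(t)=\pm\frac{\beta\,T_\ell(t/\beta)}{\ell\,t}\prod_i\Big(1-\frac{t^2}{t_i^2}\Big).\]
As $T_\ell(0)=0$ and $|T_\ell'(0)|=\ell$, this is a polynomial and the sign can be chosen so that $P(0)=1$. Its degree is at most $2k+\ell-1\le j$. It vanishes at each $t_i$, and $|tP(t)|\le\beta/\ell\le1/22$ on $[-\beta,\beta]$. Therefore
\begin{equation}\label{krylov}
22\,\|p\|_D\le\|D^{-1}\phi-\Delta z^*\|_D.
\end{equation}
The vector $d=\Delta z-\Delta z^*$ satisfies $\|d\|_D^2\le d^T(B+D)d=d^TDp$, so $\|d\|_D\le\|p\|_D$. By \eqref{def_p}, $D^{-1}\phi-\Delta z^*=D^{-1}\xi-p+d$. Lemma~\ref{lem_energy} and \eqref{krylov} now give $22\eta\le G+2\eta$.
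\end{proof}

\section{Stopping criterion}
\label{sec_stop}

Two MINRES runs are advanced together, and one \emph{inner iteration} means one step of each. The centring run has data $(0,h)$ and the feasibility run has data $(r,0)$; their quantities carry the superscripts $\cen$ and $\fea$. The combination
\begin{equation}\label{combination}
(\Delta z,\Delta s)=(\Delta z^\cen,\Delta s^\cen)+\omega\,(\Delta z^\fea,\Delta s^\fea)
\end{equation}
satisfies \eqref{complete} with data $(\omega r,h)$. Weighted combinations of directions are familiar from, e.g., \cite{colombo}. Here $\omega$ is the largest number in $[0,1]$ for which \eqref{combination} has size $G\le0.06$; finding it amounts to solving a quadratic equation.

The inner iterations stop when such an $\omega$ exists and the trial point $(z^+,s^+)=(z+\Delta z,s+\Delta s)$ passes the tests
\begin{subequations}\label{criterion}
\begin{gather}
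\max_j\Big|\frac{\Delta x_j}{x_j}\Big|\le M,\qquad\max_j\Big|\frac{\Delta s_j}{s_j}\Big|\le M,\qquad M=0.1,\label{crit_ratio}\\
\|X^+S^+e-\mu e\|\le0.01\mu,\label{crit_central}\\
\|F(z^+,s^+)+\rho(z^+-a)\|\le g.\label{crit_infeas}
\end{gather}
\end{subequations}
Condition \eqref{crit_ratio} is the ratio test of \cite{zg}, and \eqref{crit_infeas} takes the place of their test on the infeasibilities. Together, the three conditions imply $(z^+,s^+)\in\mathcal N(g,\rho,a)$. They need no further matrix products, because $F(z^+,s^+)=F(z,s)+w$.

\subsection{Acceptance of a direction}

The following Lemma shows that the criterion is met from any point slightly outside the neighbourhood.

\begin{lemma}\label{lem_accept}
Suppose that
\begin{equation}\label{near}
(x,s)>0,\qquad\|h\|\le0.014\mu,\qquad\|r\|\le(1+0.4\nu)g.
\end{equation}
If $\eta^\cen\le G^\cen/20$ and $\eta^\fea\le G^\fea/20$, then $\omega$ exists and \eqref{criterion} holds. Consequently, for every $k\ge0$, the criterion is met within
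\begin{equation}\label{inner_one}
2k+23+22\,\sigma_{k+1}/\lambda
\end{equation}
inner iterations.
\end{lemma}
\begin{proof}
By \eqref{near}, $0.986\mu\le x_js_j\le1.014\mu$ for all $j$, and so $\|(XS)^{-1/2}h\|\le0.015\sqrt\mu$. Applied to the centring direction, \eqref{energy} gives $G^\cen\le0.015+G^\cen/20$, whence $G^\cen\le0.02$. Thus $\omega$ exists and is positive, and either $\omega=1$ or $G=0.06$. By the triangle inequality, $\omega G^\fea\le G+G^\cen\le0.08$. The error of the combined direction therefore satisfies
\begin{equation}\label{eta}
\eta\le\eta^\cen+\omega\eta^\fea\le(0.02+0.08)/20=0.005.
\end{equation}

Consider first the ratios and the centrality. Let $u=\Theta^{-1/2}\Delta x/\sqrt\mu$ and $v=\Theta^{1/2}\Delta s/\sqrt\mu$. The second equation in \eqref{inexact} reads
\[\sqrt\mu\,(u+v)=(XS)^{-1/2}h+\Theta^{-1/2}p_x,\]
so $\|u+v\|\le0.02$. Since $\|v\|\le G\le0.06$, it follows that $\|u\|\le0.08$. The ratios $\Delta x_j/x_j$ and $\Delta s_j/s_j$ are $u_j$ and $v_j$ multiplied by $\sqrt{\mu/(x_js_j)}\le1.01$, which proves \eqref{crit_ratio}. The same equation gives $x_j^+s_j^+-\mu=s_j(p_x)_j+\mu u_jv_j$. As $Sp_x=(XS)^{1/2}\Theta^{-1/2}p_x$,
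\[\|X^+S^+e-\mu e\|\le\big(\sqrt{1.014}\,\eta+\|u\|\,\|v\|\big)\mu\le(0.0051+0.0048)\mu,\]
which proves \eqref{crit_central}.

It remains to bound the vector $r^+=r+w+\rho\Delta z$ in \eqref{crit_infeas}. Since $\rho=\nu\lambda$, the first equation in \eqref{inexact} gives
\begin{equation}\label{r_plus}
r^+=(1-\nu)(r+w)+\nu(1-\omega)r+\nu\lambda p.
\end{equation}
By \eqref{parameters}, $\lambda\mu=2500\,\nu g^2$ and $\nu\le0.02$. Hence $\lambda\|p\|\le\sqrt{\lambda\mu}\,\eta\le0.25\sqrt\nu\,g\le0.04g$. Moreover, \eqref{energy} with $\bar r=\omega r$, together with \eqref{eta} and $\|w\|^2\le\lambda\mu G^2$, yields
\begin{equation}\label{descent}
\|r+w\|^2-\|r\|^2\le2500\,\nu g^2\Big(\frac2\omega\,(0.02G-G^2)+G^2\Big).
\end{equation}
Put $\bar g=(1+0.4\nu)g$. There are two cases.
\begin{enumerate}
\item If $\omega=1$, the bracket in \eqref{descent} equals $0.04G-G^2\le0.0004$. Then $\|r+w\|^2\le\bar g^2+\nu g^2\le(1+\nu/2)^2\bar g^2$, and \eqref{r_plus} gives
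\[\|r^+\|\le\big((1-\nu)(1+\nu/2)+0.04\nu\big)\bar g\le(1-0.46\nu)\bar g.\]
\item If $\omega<1$, then $G=0.06$ and the bracket is at most $-0.0048+0.0036=-0.0012$. Then $\|r+w\|^2\le\bar g^2-3\nu g^2\le(1-2\nu)\bar g^2\le(1-\nu)^2\bar g^2$, and \eqref{r_plus} gives
\[\|r^+\|\le\big((1-\nu)^2+1.04\nu\big)\bar g\le(1-0.94\nu)\bar g.\]
\end{enumerate}
In both cases $\|r^+\|\le(1-0.4\nu)\bar g\le g$, which is \eqref{crit_infeas}. The bound \eqref{inner_one} follows from Lemma~\ref{lem_minres}.
\end{proof}

The second case explains why $M$ does not grow with $n$. A long feasibility direction has to be shortened, but by \eqref{energy} the shortened direction still reduces the infeasibility by the required amount.

\subsection{Complexity analysis}

Let $N=\lceil2250\sqrt n\rceil$. A \emph{sweep} moves the triple $(g,\rho,a)$ to a given target, along a straight line, in $N$ equal increments. After each increment one \emph{outer iteration} is performed: $\mu$, $\lambda$, $r$ and $h$ are recomputed, the two MINRES runs are advanced until \eqref{criterion} holds, and $(z,s)$ is replaced by $(z^+,s^+)$. Algorithm~\ref{alg} is a sequence of sweeps. One pass through its main loop is called a \emph{cycle}.

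\renewcommand{\thealgorithm}{IPM-R}
\begin{algorithm}[h]
\small
\caption{Regularized IPM with the stopping criterion \eqref{criterion}}\label{alg}
\textbf{Input:} $(z^0,s^0)$ with $(x^0,s^0)>0$ and $X^0S^0e=\mu_0e$; a positive $g_0\ge\|F(z^0,s^0)\|$; $\varepsilon\in(0,g_0]$
\begin{algorithmic}[1]
\State Set $\rho_0=g_0^2/(n\mu_0)$, $(z,s)=(z^0,s^0)$ and $(g,\rho,a)=(g_0,\rho_0,z^0)$
\While{$6g>\varepsilon$}
\State Sweep to $(g/2,\rho,a)$\label{line_g}
\If{$\|z-a\|>5g/\rho$}\label{line_if}
\State Set $a^+=a-F(z,s)/\rho$ and sweep to $(g,\rho,a^+)$\label{line_a}
\While{$\|z-a\|>5g/\rho$}\label{line_while}
\State Sweep to $(g,\rho/2,a)$\label{line_rho}
\EndWhile
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

The next Lemma says how much the triple may change in one increment.

\begin{lemma}\label{lem_increment}
Let $(z,s)\in\mathcal N(g,\rho,a)$. Suppose that $1\le g/g'\le1+1/N$, that $1-1/N\le\rho'/\rho\le1$, and that
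\begin{equation}\label{increment}
(g-g')+\|\rho'(z-a')-\rho(z-a)\|\le18g'/N.
\end{equation}
Then $(z,s)$ satisfies \eqref{near} for the triple $(g',\rho',a')$.
\end{lemma}
\begin{proof}
The ratio $\mu/\mu'=(g/g')^2\rho'/\rho$ lies in $[1-1/N,1+3/N]$. Hence
\[\|\mu'e-XSe\|\le0.01\mu+\sqrt n\,|\mu-\mu'|\le(0.011+3/2250)\mu'\le0.014\mu'.\]
By \eqref{increment}, the new shifted infeasibility has norm at most $(1+18/N)g'$, and $18/N\le0.4\nu$.
\end{proof}

In a sweep, $g$ and $\rho$ are either fixed or halved, so the two conditions on their ratios always hold. Only \eqref{increment} has to be checked.

This is done by comparison with the exact proximal point \cite{rockafellar}, which is the complementary pair $(\hat z,\hat s)$ with
\begin{equation}\label{prox}
F(\hat z,\hat s)=\rho(a-\hat z).
\end{equation}
To see that it exists, write $a=(a_x,a_y)$ and let $\hat x$ minimize over $x\ge0$ the strongly convex function
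\[c^Tx+\tfrac12x^TQx+\tfrac\rho2\|x-a_x\|^2-a_y^T(Ax-b)+\tfrac1{2\rho}\|Ax-b\|^2.\]
Take $\hat s$ to be the gradient at $\hat x$ and $\hat y=a_y-(A\hat x-b)/\rho$. The following estimates are standard in the theory of inexact proximal methods \cite{solodov}; they are proved here to fix the constants.

\begin{lemma}\label{lem_prox}
Let $(z,s)\in\mathcal N(g,\rho,a)$ and $a^+=a-F(z,s)/\rho$. Then:
\begin{enumerate}
\item[(i)] $\|z-\hat z\|\le2\delta$ and $\|a^+-\hat z\|\le2\delta$;
\item[(ii)] $\|z-a\|\le2\delta+\|a-z'\|+\|F(z',s')\|/\rho$ for every complementary pair $(z',s')$;
\item[(iii)] every $z^*\in Z^*$ satisfies $\|\hat z-z^*\|\le\|a-z^*\|$ and, if $\|z-a\|\ge2\delta$, also $\|a^+-z^*\|\le\|a-z^*\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
One has $z-a^+=r/\rho$ and $F(z,s)-F(\hat z,\hat s)=\rho(\hat z-a^+)$. By \eqref{monotone} and \eqref{gap}, $(z-\hat z)^T(\hat z-a^+)\ge-1.01\delta^2$. Thus
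\[\delta^2\ge\|z-a^+\|^2\ge\|z-\hat z\|^2+\|\hat z-a^+\|^2-2.02\delta^2,\]
which proves (i).

Let $d=a-\hat z$, $d_1=a-z'$ and $d_2=F(z',s')/\rho$. By \eqref{monotone}, $(d_1-d)^T(d-d_2)\ge0$. This is equivalent to $\|2d-(d_1+d_2)\|\le\|d_1-d_2\|$, so $\|d\|\le\|d_1\|+\|d_2\|$. With (i), this proves (ii).

For $z'=z^*$ and $d_2=0$, the same inequality reads $(\hat z-z^*)^T(a-\hat z)\ge0$ and gives the first part of (iii). The second part follows from \eqref{monotone} and \eqref{gap}, since
\begin{align*}
\|a^+-z^*\|^2-\|a-z^*\|^2&=\|a^+-z\|^2-\|a-z\|^2-\tfrac2\rho F(z,s)^T(z-z^*)\\
&\le\delta^2-4\delta^2+2.02\delta^2<0.\qedhere
\end{align*}
\end{proof}

Two constants enter the bounds, though not the algorithm. Fix $z^*\in Z^*$ and let $R$ and $\kappa$ satisfy
\begin{subequations}\label{constants}
\begin{gather}
R\ge\max\{\|z^0-z^*\|,\ g_0/\rho_0\},\qquad1/\rho_0\le\kappa\le\infty,\label{def_R}\\
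\dist(z,Z^*)\le\kappa\|F(z,s)\|\quad\text{for all complementary $(z,s)$ with }\|z-z^*\|\le R.\label{error_bound}
\end{gather}
\end{subequations}
For $\kappa=\infty$, condition \eqref{error_bound} is void. A finite $\kappa$ always exists, because polyhedral multifunctions are locally upper Lipschitz \cite{robinson}, but the proofs do not use this fact. Set
\[g_i=2^{-i}g_0,\qquad\Gamma_i=\min\{R/g_i,\ 28\kappa\}.\]

\begin{lemma}\label{lem_cycle}
Every outer iteration of Algorithm~\ref{alg} starts from a point satisfying \eqref{near}, and every cycle terminates. At the end of cycle $i$,
\begin{equation}\label{invariant}
(z,s)\in\mathcal N(g_i,\rho,a),\qquad\|z-a\|\le5g_i/\rho,\qquad\|a-z^*\|\le R,\qquad1/\rho\le\Gamma_i.
\end{equation}
\end{lemma}
\begin{proof}
The initialization and \eqref{def_R} give \eqref{invariant} for $i=0$. Assume it for $i-1$. By Lemmas~\ref{lem_accept} and~\ref{lem_increment}, as long as the increments satisfy \eqref{increment}, each outer iteration starts from \eqref{near} and ends in the neighbourhood of the current triple.

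Let $\bar\rho$ and $\bar a$ be the weight and the centre at the start of cycle $i$, let $(\hat z,\hat s)$ be their proximal point, and put $\bar\delta=g_i/\bar\rho$. Since $g_{i-1}=2g_i$, the induction hypothesis, Lemma~\ref{lem_prox}(i),(iii) and \eqref{prox} give
\begin{equation}\label{old_prox}
\|\hat z-\bar a\|\le14\bar\delta,\qquad\|F(\hat z,\hat s)\|\le14g_i,\qquad\|\hat z-z^*\|\le R.
\end{equation}

In line~\ref{line_g}, only $g$ changes, and $g-g'=g_i/N\le g'/N$. So \eqref{increment} holds. If the test in line~\ref{line_if} fails, then \eqref{invariant} follows from $\Gamma_{i-1}\le\Gamma_i$.

Otherwise, Lemma~\ref{lem_prox}(i),(iii), applied in $\mathcal N(g_i,\bar\rho,\bar a)$, gives
\begin{equation}\label{new_centre}
\|a^+-\hat z\|\le2\bar\delta,\qquad\|a^+-z^*\|\le R.
\end{equation}
Hence $\bar\rho\|a^+-\bar a\|\le16g_i$, and the increments in line~\ref{line_a} satisfy \eqref{increment}.

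For the rest of the cycle, consider any $\rho\le\bar\rho$ and any $(z,s)\in\mathcal N(g_i,\rho,a^+)$, so that $\delta=g_i/\rho\ge\bar\delta$. Lemma~\ref{lem_prox}(ii), with the pair in \eqref{old_prox} as $(z',s')$, gives
\[\|z-a^+\|\le2\delta+2\bar\delta+14\delta\le18\delta.\]
In line~\ref{line_rho} one has $\rho-\rho'\le\rho/N$, so the increments there satisfy \eqref{increment} as well.

Finally, suppose that the test in line~\ref{line_while} holds. Lemma~\ref{lem_prox}(ii), with $z'$ ranging over $Z^*$, gives $5\delta<2\delta+\dist(a^+,Z^*)$. By \eqref{error_bound}, \eqref{old_prox} and \eqref{new_centre},
\[3\delta<\dist(a^+,Z^*)\le\min\{R,\ 2\delta+14\kappa g_i\}.\]
Thus $\delta<R/3$ and $\delta<14\kappa g_i$, which imply $2/\rho<\Gamma_i$. The bound $1/\rho\le\Gamma_i$ therefore survives each halving of $\rho$. In particular the loop terminates, and \eqref{invariant} holds when it does.
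\end{proof}

It remains to count the iterations. Define
\[\Lambda=\kappa\ln\Big(1+\frac R{\kappa\varepsilon}\Big)\le\frac R\varepsilon,\]
with $\Lambda=R/\varepsilon$ when $\kappa=\infty$.

\begin{theorem}\label{thm_main}
Suppose that \eqref{qp} has a solution and let $R$ and $\kappa$ satisfy \eqref{constants}. Algorithm~\ref{alg} returns a point with
\[(x,s)>0,\qquad\|(r_P,r_D)\|\le\varepsilon,\qquad x^Ts\le R\varepsilon\]
after at most
\[K=3N\log_2\frac{12\rho_0R}{\varepsilon}=\mathcal O\Big(\sqrt n\,\log\frac{12\rho_0R}{\varepsilon}\Big)\]
outer iterations. For every integer $k\ge0$, the total number of inner iterations is at most
\begin{equation}\label{total}
(2k+23)K+C\,\sigma_{k+1}\Lambda,
\end{equation}
where $C$ is an absolute constant; one may take $C=5\cdot10^5$.
\end{theorem}
\begin{proof}
Let $\bar\imath$ be the number of cycles, so that $\varepsilon/12<g_{\bar\imath}\le\varepsilon/6$. By \eqref{invariant} and \eqref{gap}, the final point satisfies
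\[\|F(z,s)\|\le\|r\|+\rho\|z-a\|\le6g_{\bar\imath}\le\varepsilon,\qquad x^Ts\le1.01g_{\bar\imath}^2/\rho\le1.01g_{\bar\imath}R\le R\varepsilon.\]
Lines~\ref{line_g} and~\ref{line_a} are each executed at most $\bar\imath\le\log_2(12g_0/\varepsilon)$ times, and $g_0\le\rho_0R$. The weight $\rho$ never increases and ends above $\varepsilon/(12R)$, so line~\ref{line_rho} is executed at most $\log_2(12\rho_0R/\varepsilon)$ times. This proves the bound $K$.

Now sum \eqref{inner_one} over the outer iterations. The terms $2k+23$ contribute at most $(2k+23)K$. In a sweep that ends with weight $\rho$, the remaining terms add up to at most
\begin{equation}\label{cancel}
N\cdot\frac{22\,\sigma_{k+1}}{50\sqrt n\,\rho}\le\frac{1000\,\sigma_{k+1}}{\rho},
\end{equation}
because $N\le2251\sqrt n$. The sweeps in lines~\ref{line_g} and~\ref{line_a} of cycle $i$ have $1/\rho\le\Gamma_i$. Over all sweeps in line~\ref{line_rho}, the final values of $1/\rho$ double each time, so their sum is at most $2\Gamma_{\bar\imath}$. The sum of \eqref{cancel} over all sweeps is therefore at most $4000\,\sigma_{k+1}\sum_{i=1}^{\bar\imath}\Gamma_i$.

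One has $\Gamma_{\bar\imath-j}\le\min\{12\cdot2^{-j}R/\varepsilon,\ 28\kappa\}$. If $\kappa=\infty$, this gives $\sum_i\Gamma_i\le24\Lambda$. Otherwise, put $\theta=R/(\kappa\varepsilon)$. For $t\ge0$,
\[\ln(1+t)-\ln(1+t/2)\ge\frac{t/2}{1+t}\ge\frac14\min\{t,1\},\]
and a telescoping sum gives
\[\sum_{i=1}^{\bar\imath}\Gamma_i\le28\kappa\sum_{j\ge0}\min\{2^{-j}\theta,1\}\le112\,\kappa\ln(1+\theta)=112\Lambda.\]
Since $4000\cdot112\le5\cdot10^5$, the bound \eqref{total} follows.
\end{proof}

Each inner iteration, and the start of each outer iteration, requires two products with $B$ and $\mathcal O(n+m)$ other operations. A fixed number of vectors is stored. Three choices of $k$ in \eqref{total} are worth recording; all of them describe the same run.
\begin{itemize}
\item For $k=0$ and $L=\sigma_1\le\|Q\|+\|A\|$, the total is $\mathcal O(K+L\Lambda)$. It is at most $\mathcal O(K+LR/\varepsilon)$, and for finite $\kappa$ it grows like $(\sqrt n+L\kappa)\log(1/\varepsilon)$ at most.
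\item For $k=\operatorname{rank}B$, the total is $\mathcal O((1+\operatorname{rank}B)K)$. This is polynomial in the dimensions and in $\log(\rho_0R/\varepsilon)$, however large $L$ and $\kappa$ are.
\item For $k=\lfloor(\|B\|_F\Lambda/K)^{2/3}\rfloor$, where $\|B\|_F$ is the Frobenius norm, the inequality $\sigma_{k+1}\le\|B\|_F/\sqrt{k+1}$ gives the total $\mathcal O(K+K^{1/3}(\|B\|_F\Lambda)^{2/3})$. Product counts below $1/\varepsilon$ were obtained for matrix games, by different means, in \cite{kos}.
\end{itemize}

\begin{remark}
The outer bound uses only the fact that every step passes \eqref{criterion}. It holds for any linear solver and preconditioner that eventually produce an accepted direction. Exact solutions have $\eta=0$ and are accepted by Lemma~\ref{lem_accept}.
\end{remark}

\begin{remark}
For an LP, the Conjugate Gradient method (CG) can be used at the price of a logarithm. Eliminate $\Delta x$ through the first block of \eqref{reduced} and start CG from the $y$-block of $D^{-1}\phi$. Then $p_x=0$, so the linearized complementarity equation holds exactly, as in \cite{zg}. The scaled normal matrix $I+\lambda^{-1}A(\Theta^{-1}+\lambda I)^{-1}A^T$ has its spectrum in $[1,\chi^2]$, where $\chi=1+\sigma_1/\lambda$. After $j$ steps, CG has reduced the error in the energy norm by the factor $2\exp(-2j/\chi)$. Changing norms twice gives
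\[\|p\|_D\le2\chi^2\exp(-2j/\chi)\,\|D^{-1}\phi-\Delta z^*\|_D.\]
Hence \eqref{krylov}, and with it $\eta\le G/20$, holds for $j\ge\chi\ln(7\chi)$. Theorem~\ref{thm_main} remains valid for $k=0$, with \eqref{total} multiplied by $\mathcal O(\log(2+\sigma_1\min\{\kappa,R/\varepsilon\}))$.
\end{remark}

\section{Optimality of the number of inner iterations}
\label{sec_lower}

This section shows that the term $L\Lambda$ cannot be improved by more than a constant factor. The argument is the resisting oracle technique used by Nemirovsky \cite{nemirovsky} for linear equations; related bounds appear in \cite{applegate,dem}. It is included to verify that the hard instances satisfy the assumptions of Theorem~\ref{thm_main}.

\begin{proposition}\label{prop_lower}
Let $L,R,\varepsilon>0$ and $\kappa\in(0,\infty]$ satisfy $1/\kappa+3\varepsilon/R\le L/6$. Let $m=\lceil L\Lambda/24\rceil+1$ and $n=2m$. Consider a deterministic algorithm that accesses $A$ only through products with $A$ and $A^T$. There are an LP with $\sigma_1\le L$ and an input for Algorithm~\ref{alg}, with $\rho_0=L$ and satisfying \eqref{constants}, on which the given algorithm needs at least $L\Lambda/48-1$ products to return an $x$ with $\|Ax-b\|\le\varepsilon$.
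\end{proposition}
\begin{proof}
Put $\alpha=1/\kappa+3\varepsilon/R$ and $q=1-3\alpha/L\in[1/2,1)$. Given orthonormal bases $(u_j)$ and $(v_j)$ of $\mathbb R^m$, set $u_{m+1}=v_0=0$ and define $W$ by
\begin{equation}\label{chain}
Wv_j=\tfrac L3(u_j-qu_{j+1}),\qquad\text{so that}\qquad W^Tu_j=\tfrac L3(v_j-qv_{j-1}).
\end{equation}
The singular values of $W$ lie in $[\alpha,2L/3]$. Take
\[Q=0,\qquad c=0,\qquad A=\begin{bmatrix}W&-W\end{bmatrix},\qquad b=\tfrac13LR\sqrt{1-q^2}\,u_1.\]
Then $\sigma_1=\sqrt2\|W\|\le L$, and $W^{-1}b=R\sqrt{1-q^2}\sum_jq^{j-1}v_j$ has norm at most $R$.

Let $x=(x',x'')\ge0$. Adding the positive and negative parts of $W^{-1}r_P$ to $x'$ and $x''$ produces a feasible point at distance $\|W^{-1}r_P\|\le\|r_P\|/\alpha$. Together with $y=0$, this point belongs to $Z^*$. Also, $s\ge0$ implies $\|r_D\|\ge\|W^Ty\|\ge\alpha\|y\|$, since each entry of $W^Ty$ occurs in $A^Ty$ with both signs. As $1/\alpha\le\kappa$, condition \eqref{error_bound} holds. Choose
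\[x^0=\frac{2R}{\sqrt n}\,e,\qquad y^0=0,\qquad s^0=\frac{LR}{2\sqrt n}\,e,\qquad g_0=LR.\]
Then $Ax^0=0$, so a solution lies within distance $R$ of $z^0$. Moreover $\|F(z^0,s^0)\|\le g_0$, $\varepsilon\le g_0$ and $\rho_0=L$, and \eqref{def_R} holds.

The bases are chosen while the algorithm runs, starting from fixed $u_1$ and $v_1$. Suppose that after $t$ products the first $2t+1$ vectors of each basis are fixed. The next product amounts to $Wd$ or $W^Td$ for some $d$. Choose $u_{2t+2}$ and $v_{2t+2}$ so that $d$ lies in the span of the first $2t+2$ vectors of each basis, and choose $u_{2t+3}$ and $v_{2t+3}$ arbitrarily. By \eqref{chain}, the answer does not depend on later choices.

Suppose that the algorithm returns $x$ after $t<L\Lambda/48-1$ products; if it asks for more, complete the bases arbitrarily and there is nothing to prove. Let $\ell=2t+2$, so that $\ell+1\le m$. Complete the bases so that $x'-x''$ lies in the span of $v_1,\dots,v_\ell$. The vector $\psi=\sum_{j=1}^{\ell+1}q^{\ell+1-j}u_j$ is orthogonal to $Wv_1,\dots,Wv_\ell$ and has norm at most $(1-q^2)^{-1/2}$. Therefore
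\[\|Ax-b\|\ge\frac{\psi^Tb}{\|\psi\|}\ge\tfrac13LR(1-q^2)q^\ell\ge\alpha Rq^\ell.\]
Let $\theta=R/(\kappa\varepsilon)$, so that $\alpha R/\varepsilon=3+\theta$, and note that $\ln(1/q)\le2(1-q)=6\alpha/L$. If $\|Ax-b\|\le\varepsilon$, then
\[\ell\ge\frac{LR}{6\varepsilon}\,\frac{\ln(3+\theta)}{3+\theta}\ge\frac{LR}{24\varepsilon}\,\frac{\ln(1+\theta)}{\theta}=\frac{L\Lambda}{24}.\]
The second inequality uses $(3+\theta)\ln(1+\theta)/\theta\le3+\ln(1+\theta)\le4\ln(3+\theta)$, with $\ln(1+\theta)/\theta$ read as $1$ at $\theta=0$. This contradicts $t<L\Lambda/48-1$.
\end{proof}

The total $\mathcal O(K+L\Lambda)$ is thus of optimal order whenever $K=\mathcal O(L\Lambda)$. In particular, for $\kappa=\infty$ the instances above have $n$ of order $LR/\varepsilon$ and $K=\mathcal O(\sqrt n\log n)$, and the upper and lower bounds both have order $LR/\varepsilon$.

\section{Conclusion}

A Krylov solver can be stopped by IPM indicators alone without weakening the classical short-step bound. For the regularized method of this paper, the ratio bound $M$ is an absolute constant, MINRES provably meets the criterion, and the conditional factor $n^6$ of \cite{zg} becomes an unconditional $\sqrt n$. Apart from a constant number of products per outer iteration, the whole run uses no more products, in order of magnitude, than every deterministic matrix-free method needs in the worst case.

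The result concerns Algorithm~\ref{alg}. It does not cover the unregularized long-step algorithm of \cite{zg} or the stagnation test used in their experiments. Optimality refers to the parameters $L$, $R$ and $\kappa$; when $\|Q\|$ is much larger than $\|A\|$, accelerated first-order methods \cite{luyang} have a better dependence on $\|Q\|$. The constants were chosen to keep the proofs short, and no claim is made about practical performance. It remains open whether the same total can be reached in a wide neighbourhood, and whether the dependence on $\|Q\|$ can be accelerated as well.

\end{document}
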